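# Top-k Consistency at Several Cutoffs with One Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranker is trained once but evaluated at several cutoffs. In the top-k framework of Xia, Liu and Li, however, a loss is made consistent at cutoff $k$ by discarding the label below position $k$. This paper asks whether one convex loss can be consistent at a shallow cutoff and still learn the deeper positions. The answer depends on its smoothness. No real-analytic loss can, which rules out every weighted combination of the ListMLE and ListNet losses. An infinitely differentiable loss can, at all cutoffs at once. We then determine the cost. Consider symmetric, shift-invariant, locally strongly convex losses with Lipschitz $s$-th derivatives, and let $\gamma$ be the margin of the label distribution. At the $r$-th cutoff, the best possible calibration function has order exactly $\gamma^{2(1+s+\cdots+s^{r-1})}$, and the sample complexity of empirical risk minimization is its reciprocal. Without smoothness or strong convexity, the exponent is still at least $r$.

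## 1 Introduction

Listwise methods such as ListNet [4] and ListMLE [14] minimize a surrogate loss of a score vector and a ground truth permutation. Xia, Liu and Li [13] studied their consistency with the 0-1 loss on the first $k$ positions. On order preserving distributions, they proved consistency for a class of losses that ignore the label below position $k$.

This theory attaches one cutoff to each loss, whereas the experiments in [13] evaluate each model at positions 1, 3 and 10. A loss that reads ten positions need not be consistent at position 1. A loss that reads only the first position is formally consistent at all three, because strict order preservation leaves a trace of the whole order in the first position. But that trace can be arbitrarily faint, and from noise-free labels such a loss never learns which object is second. We therefore ask: *can one loss serve several cutoffs, and what does each additional cutoff cost?*

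Earlier work does not settle this. In top-k classification, cross entropy is calibrated for every $k$ at once [9] [15], but there the label is a single class. Regret transfer between truncations of relevance-based metrics is studied in [11]. Position-aware ListMLE [8] weights the positions instead of truncating them. The impossibility theorems for convex ranking losses in [3] [5] treat one metric at a time. As for rates, Frongillo and Waggoner [6] showed that the calibration function of a smooth, locally strongly convex surrogate is at best quadratic. The quadratic order is attained throughout the standard families of smooth classification losses [10].

We show that with several cutoffs the quadratic order is unattainable, and we find the order that replaces it. The key fact is that, near the origin, a top-k consistent loss cannot use the tail of the label to break a tie among its highest scores. To learn deeper positions, it must use the tail to break ties among lower scores. Smoothness limits how quickly the loss can pass from one behavior to the other, and this limit compounds from cutoff to cutoff. An explicit loss matches the resulting bound at all cutoffs simultaneously. It is also a counterexample to the assertion in [13] that sensitivity to the whole permutation forces top-k inconsistency.

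Section 2 recalls the framework of [13], and Section 3 extends it to several cutoffs. Section 4 contains the theorems and their proofs. Section 5 applies them to existing methods, and Section 6 concludes.

## 2 Top-k ranking framework

As in [1] [13], we condition on one query, which has $n\ge3$ objects. Let $Y$ be the set of permutations, with $y(t)$ the object at position $t$, and let $\iota=(1,\dots,n)$. Cutoffs satisfy $1\le k\le n-1$. For a surrogate loss $\phi$, a score vector $g$ and a signed measure $p$ on $Y$, write
$$Q(p,g)=\sum_y p_y\,\phi(g,y).$$
For a distribution $p$, let $L(p)=\inf_g Q(p,g)$.

A relabeling $\sigma$ of the objects acts by $(\sigma y)(t)=\sigma(y(t))$ and $(\sigma g)_{\sigma(i)}=g_i$. The exchange of objects $i$ and $j$ is denoted $\sigma_{ij}$.

A *$k$-prefix* $u$ is a list of $k$ distinct objects, and $p(u)$ is the probability that the label begins with $u$. The Bayes rankers for the top-k true loss are those that begin with a most probable prefix. We say that $u$ *prefers* $i$ to $j$ if $i$ occurs in $u$ and $j$ does not occur before it.

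**Definition 1** ([13]). *Write $i\succ_k j$ if $p(u)>p(\sigma_{ij}u)$ for every $k$-prefix $u$ that prefers $i$ to $j$. A distribution is top-k order preserving if, after relabeling, $t\succ_k t+1$ for all $t<k$, and each $j>k$ has some $i$ with $k\le i<j$ and $i\succ_k j$. It is weakly top-k order preserving if this holds with $\ge$ in place of $>$ in the definition of $\succ_k$.*

We call these $n-1$ pairs the *edges*. They form a tree in which every $t\le k$ is an ancestor of every $j>t$. Each prefix other than $(1,\dots,k)$ prefers some child to its parent, and exchanging the two raises its probability. So in the strict case, $(1,\dots,k)$ is the unique Bayes prefix.

We use two families of examples. Let $H=\{g\in\mathbb R^n:\sum_i g_i=0\}$. For a strictly decreasing $a\in H$ and a small $v\in H$, put
$$\pi^v_y=\frac1{n!}\Big(1+\sum_t a_t v_{y(t)}\Big). \tag{1}$$
If $v_i>v_j$, then $\pi^v_y>\pi^v_{\sigma_{ij}y}$ whenever $y$ places $i$ before $j$. So if $v$ has distinct coordinates, $\pi^v$ is order preserving at every cutoff, in the order of $v$. Mixing with $\pi^v$ and passing to the limit shows that $(1,\dots,k)$ is a Bayes prefix in the weak case too.

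Next, let $U_t$ be uniform on the permutations beginning with $(1,\dots,t)$. Thus $U_0$ is uniform on $Y$ and $U_n$ is the point mass at $\iota$. Every mixture of the $U_t$ is weakly order preserving at every cutoff. This includes uniform label noise,
$$p^\theta=(1-\theta)U_0+\theta U_n. \tag{2}$$

**Definition 2.** *A score vector is wrong at $k$ for $p$ if sorting it, with some way of breaking ties, gives a $k$-prefix that is not Bayes. A loss is top-k consistent if, for every top-k order preserving $p$, no minimizer of $Q(p,\cdot)$ is wrong at $k$.*

## 3 Multi-cutoff ranking framework

We first say what it means to learn at a cutoff, and then specify the losses under study.

### 3.1 Serving a cutoff

The *margin* of $p$ at $k$ is the difference between its two largest $k$-prefix probabilities. For example, $p^\theta$ has margin $\theta$ at every cutoff.

**Definition 3.** *For $0<\gamma\le1$, the calibration function $\rho_k(\gamma)$ is the infimum of $Q(p,g)-L(p)$ over all weakly top-k order preserving $p$ with margin at least $\gamma$ at $k$, and all $g$ that are wrong at $k$ for $p$. A loss serves $k$ if $\rho_k(\gamma)>0$ for every $\gamma$.*

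Serving $k$ implies top-k consistency. It also gives a risk bound. Suppose the conditional label distributions are weakly top-k order preserving. By Markov's inequality, a score function with excess surrogate risk $\mathcal E$ has excess top-k risk at most
$$\Pr(\text{margin}<\gamma)+\mathcal E/\rho_k(\gamma).$$
Corollary 11 will show that the margin cannot be dispensed with.

Throughout, $K=\{k_1<\dots<k_m\}$ is a set of cutoffs, and $k_0=0$.

### 3.2 Surrogate loss functions

**Definition 4.** *A loss is admissible if it is finite, non-negative and convex in $g$, is unchanged when a constant is added to all scores, and satisfies $\phi(\sigma g,\sigma y)=\phi(g,y)$. For an integer $s\ge1$, it is $s$-regular if, in addition, it has locally Lipschitz derivatives of order $s$, and $Q(U_0,\cdot)$ is strongly convex near the origin of $H$.*

The symmetry condition is the first condition of order sensitivity in [13]. By shift invariance, we take all score vectors in $H$. For a given $s$, put
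$$\kappa_r=1+s+\dots+s^{r-1},\qquad\text{so that}\quad \kappa_1=1,\quad \kappa_{r+1}=1+s\kappa_r.$$
Positive constants $c$ and $C$ depend only on $n$, $K$, $s$ and the loss.

Write $D_{ij}=\partial/\partial g_i-\partial/\partial g_j$. For a differentiable admissible loss, symmetry gives
$$D_{ij}\phi(g,\sigma_{ij}y)=-D_{ij}\phi(g,y)\qquad\text{when } g_i=g_j. \tag{3}$$
At such a tie, therefore, $D_{ij}Q(p,g)=0$ whenever $p$ is invariant under $\sigma_{ij}$.

We will twice use the following *spanning fact*. If $v\ne0$ is supported on a set $I$ and has sum zero, then its rearrangements within $I$ span all vectors supported on $I$ with sum zero. Indeed, some $v-\sigma_{ij}v$ is a nonzero multiple of $e_i-e_j$.

**Proposition 5.** *If $\phi$ is admissible and not constant, and $p$ has full support, then $Q(p,\cdot)$ has bounded sublevel sets in $H$.*

*Proof.* Since $Q(p,\cdot)$ is at least a positive multiple of $Q(U_0,\cdot)$, it suffices to treat $U_0$. If $Q(U_0,\cdot)$ has an unbounded sublevel set, it has a recession direction $v\neq0$, that is, a direction along which it never increases [12, Section 8]. These directions form a convex cone that is invariant under relabeling. The relabelings of $v$ sum to zero, so the cone contains their span, which is $H$. Then $Q(U_0,\cdot)$ is constant. Each $\phi(\cdot,y)$ is therefore bounded and convex, hence constant. □

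A constant loss is not consistent, so Proposition 5 applies to all the losses below.

## 4 Theoretical analysis

We begin with a necessary condition for consistency. We then derive the cost of each additional cutoff, and finally construct losses that attain it.

### 4.1 A necessary condition for consistency

**Theorem 6.** *Let $\phi$ be admissible, differentiable and top-k consistent, with $Q(U_0,\cdot)$ strictly convex near $0$. There is an open ball $B\subset H$ about $0$ with the following property. Suppose $y$ places both $i$ and $j$ below position $k$. If $g\in B$, $g_i=g_j$, and fewer than $k$ scores exceed $g_i$, then $D_{ij}\phi(g,y)=0$.*

*Proof.* We first realize every small $g$ as a minimizer. By symmetry,
$$\partial_l\phi(0,y')=-\beta_{y'^{-1}(l)}\qquad\text{for all } l \text{ and } y'\in Y, \tag{4}$$
for some $\beta\in H$. We have $\beta\ne0$, since otherwise $0$ would minimize every $Q(p,\cdot)$. The strictly decreasing vectors form an open subset of $H$, so we can choose $a$ in (1) with $\langle a,\beta\rangle\ne0$. Write
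$$\nabla Q(\pi^v,g)=\nabla Q(U_0,g)+J(g)v.$$
The linear map $J(g):H\to H$ is continuous in $g$, because differentiable convex functions have continuous gradients. From (4),
$$\nabla Q(U_0,0)=0,\qquad J(0)v=-\frac{\langle a,\beta\rangle}{n-1}\,v.$$

Let $\nu=\delta_y-\delta_{\sigma_{ij}y}$, a difference of point masses. It gives mass zero to every $k$-prefix. Fix a small $\eta>0$ and a small ball $B$ such that
$$v(g)=-J(g)^{-1}\big(\nabla Q(U_0,g)+\eta\nabla Q(\nu,g)\big)$$
is defined on $B$ and $\pi^{v(g)}+\eta\nu$ has positive entries. Then $g$ is a stationary point of $Q(\pi^{v(g)}+\eta\nu,\cdot)$. For small $B$ this convex function is strictly convex on $B$, so $g$ is its unique minimizer. One ball works for all of the finitely many triples $(y,i,j)$.

Now let $g$ be as in the statement. We claim that $v_i(g)=v_j(g)$. Suppose that $v_i(g)>v_j(g)$; the other case is the same with $i$ and $j$ exchanged. Perturb $g$ to a vector $g'$ with distinct coordinates, in which $j$ is highest among the objects formerly tied with it. Then the $k$-prefix of $g'$ prefers $j$ to $i$, while still $v_i(g')>v_j(g')$.

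Next perturb $v(g')$ to a vector $v''$ with distinct coordinates and $v''_i>v''_j$. Before this perturbation, the risk on a small sphere about $g'$ was strictly larger than at $g'$. This remains true if the perturbation is small. So the minimizers for $\pi^{v''}+\eta\nu$ lie inside that sphere and have the same order as $g'$. But this distribution is top-k order preserving, and its Bayes prefix follows the order of $v''$, so it cannot prefer $j$ to $i$. This contradicts consistency and proves the claim.

Thus $\pi^{v(g)}$ is invariant under $\sigma_{ij}$. Stationarity and (3) give
$$0=D_{ij}Q(\pi^{v(g)}+\eta\nu,g)=2\eta\, D_{ij}\phi(g,y).\qquad\square$$

For an analytic loss, this local condition propagates to all ties.

**Theorem 7.** *Let $\phi$ be admissible, real-analytic and top-k consistent. Given $g$ and $y$, form $\bar g$ by replacing the scores of $y(k+1),\dots,y(n)$ by their mean. Then*
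$$\phi(\bar g,y)\le\phi(g,y).$$
*Consequently $\rho_\ell\equiv0$ for every cutoff $\ell>k$.*

*Proof.* If $Q(U_0,\cdot)$ were affine on a segment, it would be affine on the whole line through it, contrary to Proposition 5. So it is strictly convex, and Theorem 6 applies.

Let $y$ place $i$ and $j$ below position $k$, and put $H_{ij}=\{g\in H:g_i=g_j\}$. The analytic function $D_{ij}\phi(\cdot,y)$ vanishes on the part of $B\cap H_{ij}$ where $i$ and $j$ score strictly above all other objects. This part is nonempty and open in $H_{ij}$, so the function vanishes on all of $H_{ij}$.

Hence $\nabla\phi(\bar g,y)$ is constant on the coordinates $y(k+1),\dots,y(n)$, and so it is orthogonal to $g-\bar g$. Convexity gives the inequality. For the last claim, take $p=\delta_y$, which has margin 1. Every $\bar g$ is wrong at $\ell$, and $Q(p,\bar g)$ comes arbitrarily close to $L(p)$. □

In other words, an analytic top-k consistent loss gives no reward for ordering the tail correctly rather than leaving it tied.

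### 4.2 The cost of each additional cutoff

For a loss of finite smoothness, Theorem 6 propagates approximately. This yields our main negative result.

**Theorem 8.** *Let $\phi$ be $s$-regular and top-k consistent for every $k\in K$. For each $r\le m$:*

*(a) $\rho_{k_r}(\gamma)\le C\gamma^{2\kappa_r}$.*

*(b) Let $\hat p$ be the empirical distribution of $N$ independent labels from $p^\theta$. If $N\to\infty$ and $N\theta^{2\kappa_r}\to0$, then with probability at least $1/2-o(1)$, every minimizer of $Q(\hat p,\cdot)$ is wrong at $k_r$ for $p^\theta$.*

*Proof.* Choose $B$ so that Theorem 6 holds on it for all $k\in K$ and $Q(U_0,\cdot)$ is strongly convex on it.

Fix $k\in K$ and $i,j>k$. Let $Z$ be the set of points of $B\cap H_{ij}$ at which fewer than $k$ scores exceed the common score of $i$ and $j$. By Theorem 6, $D_{ij}\phi(\cdot,\iota)$ vanishes on $Z$. Each point of $Z$ is a limit of points interior to $Z$ in $H_{ij}$: raise the two tied scores slightly and recenter. So the derivatives of this function along $H_{ij}$, up to order $s-1$, also vanish on $Z$. Those of order $s-1$ are Lipschitz, and Taylor's theorem gives
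$$|D_{ij}\phi(g,\iota)|\le C\|g-z\|^s\qquad(g\in B\cap H_{ij},\ z\in Z). \tag{5}$$

(a) Since $\rho_k\le\phi(0,\iota)$, only small margins matter. For small $\theta$, the function $Q(p^\theta,\cdot)$ is uniformly strongly convex on $B$ and has gradient $O(\theta)$ at $0$. So its minimizer $g^*$ lies in $B$.

Let $\Pi_q$ be the orthogonal projection that replaces the scores of $k_q+1,\dots,n$ by their mean, and put $R_q=\|g^*-\Pi_qg^*\|$. Strong convexity gives
$$cR_q^2\le\langle\nabla Q(p^\theta,\Pi_qg^*),\,\Pi_qg^*-g^*\rangle.$$
The vector $\Pi_qg^*-g^*$ has sum zero and is supported on the objects after $k_q$. These objects are tied in $\Pi_qg^*$, so by (3) the uniform part of $p^\theta$ contributes nothing. Therefore
$$R_q\le C\theta\max_{i,j>k_q}|D_{ij}\phi(\Pi_qg^*,\iota)|.$$

For $q=0$ this gives $R_0=\|g^*\|\le C\theta$. For $1\le q<r$, apply (5) with $k=k_q$ and $z=\Pi_{q-1}g^*$. This point lies in $Z$, since at most $k_{q-1}<k_q$ scores exceed its tied block. Also $\|\Pi_qg^*-z\|=\|\Pi_q(g^*-z)\|\le R_{q-1}$. Hence
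$$R_q\le C\theta R_{q-1}^s,\qquad\text{and by induction}\qquad R_{r-1}\le C\theta^{\kappa_r}. \tag{6}$$

From now on let $z=\Pi_{r-1}g^*$. This vector ties objects $k_r$ and $k_r+1$, so it is wrong at $k_r$. Since the gradient is Lipschitz on $B$, its excess risk is at most $CR_{r-1}^2$. Taking $\theta=\gamma$ proves (a).

(b) Put $i=k_r$, $j=k_r+1$ and $\xi=\hat p-p^\theta$, so that $\mathbb E\|\xi\|^2\le1/N$. With probability tending to one, $\xi$ is small and $Q(\hat p,\cdot)$ is uniformly strongly convex on $B$. Let $g^\circ$ be its minimizer on $H_{ij}$. By (6), $\|\nabla Q(p^\theta,z)\|\le C\theta^{\kappa_r}$. Since $z\in H_{ij}$, it follows that
$$\|g^\circ-z\|\le C(\theta^{\kappa_r}+\|\xi\|),\qquad \|g^\circ\|\le C(\theta+\|\xi\|).$$
On $B\cap H_{ij}$, the function $D_{ij}Q(p^\theta,\cdot)=\theta D_{ij}\phi(\cdot,\iota)$ is $C\theta$-Lipschitz. Thus
$$\Delta:=D_{ij}Q(\hat p,g^\circ)=D_{ij}Q(\xi,0)+O\big(\theta^{\kappa_r}+\theta\|\xi\|+\|\xi\|^2\big).$$

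After multiplication by $\sqrt N$, the error term tends to zero in probability. The main term is a centered average of $N$ independent bounded variables. By (4), their variance tends to the variance of $\beta_{y^{-1}(i)}-\beta_{y^{-1}(j)}$ under $U_0$, which is positive. The central limit theorem for triangular arrays gives $\Pr(\Delta>0)\to1/2$.

Finally, $\nabla Q(\hat p,g^\circ)=\frac\Delta2(e_i-e_j)$. If $\Delta>0$, then $g^\circ$ is not a global minimizer, and by convexity no $g$ with $g_i\ge g_j$ has smaller risk than $g^\circ$. So every minimizer ranks $j$ above $i$. □

The exponent must grow with $r$ even for nonsmooth losses. To show this, we replace Theorem 6 by a statement about subgradients.

**Proposition 9.** *Let an admissible $\phi$ serve $k$. Let $0\le t<k$, $0<\theta\le1/2$ and $p=(1-\theta)U_0+\theta U_t$. There are a minimizer $z$ of $Q(p,\cdot)$ with $z_{t+1}=\dots=z_n$ and subgradients $\zeta_y\in\partial\phi(z,y)$ such that $\sum_yp_y\zeta_y=0$ and, among permutations beginning with $(1,\dots,t)$, the vector $\zeta_y$ depends only on the $k$-prefix of $y$.*

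*Proof.* Let $\Gamma$ be the group of relabelings that fix $1,\dots,t$. It preserves $p$. A minimizer exists by Proposition 5, and averaging it over $\Gamma$ gives $z$. The sum rule for subgradients gives $\zeta_y$ with $\sum_y p_y\zeta_y=0$. Replacing $\zeta_y$ by the average of $\sigma^{-1}\zeta_{\sigma y}$ over $\Gamma$, we may assume that $\zeta_{\sigma y}=\sigma\zeta_y$ for $\sigma\in\Gamma$.

Let $W=\{v\in H:v_1=\dots=v_t=0\}$. The permutations beginning with $(1,\dots,t)$ form one $\Gamma$-orbit, so the differences of their subgradients lie in $W$. In particular, $\sum_y(U_k-U_t)_y\zeta_y\in W$.

Suppose two of these permutations share a $k$-prefix but have different subgradients. By the spanning fact, the $\Gamma$-images of the difference span $W$. So there is a signed measure $\nu$, giving mass zero to every $k$-prefix, with
$$\sum_y(U_k-U_t+\nu)_y\zeta_y=0.$$
For small $\eta>0$, the measure $p'=p+\eta(U_k-U_t+\nu)$ is a distribution, and $z$ minimizes $Q(p',\cdot)$. The $k$-prefix probabilities of $p'$ are those of $(1-\theta)U_0+(\theta-\eta)U_t+\eta U_k$. So $p'$ is weakly top-k order preserving with margin at least $\eta$. But $z_k=z_{k+1}$, which gives $\rho_k(\eta)=0$, a contradiction. □

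**Theorem 10.** *If an admissible loss serves every cutoff in $K$, then $\rho_{k_r}(\gamma)\le C\gamma^r$ for each $r\le m$.*

*Proof.* We may take $\theta=\gamma\le1/2$. Let $g^*$ minimize $Q(p^\theta,\cdot)$, and put
$$p^{(q)}=(1-\theta)U_0+\theta U_{k_q},\qquad E_q=Q(p^{(q)},g^*)-L(p^\theta).$$
First, $E_0\le\theta Q(U_0,g^*)\le2\theta L(p^\theta)\le2\theta\phi(0,\iota)$.

For $q\ge1$, apply Proposition 9 with $t=k_{q-1}$ and $k=k_q$, and define
$$\Lambda_y=\phi(g^*,y)-\phi(z,y)-\langle\zeta_y,g^*-z\rangle\ge0.$$
Both $\phi(z,y)$ and $\zeta_y$ are constant on the support of $U_{k_q}$. Also, every entry of $p^{(q-1)}$ is at least $1/(2\,n!)$. Therefore
$$E_q=\theta\sum_y(U_{k_q}-U_n)_y\Lambda_y\le2\,n!\,\theta\sum_yp^{(q-1)}_y\Lambda_y=2\,n!\,\theta\,\big(Q(p^{(q-1)},g^*)-L(p^{(q-1)})\big).$$
The function $L$ is concave and invariant under relabeling, and $p^{(q-1)}$ is an average of relabelings of $p^\theta$. So $L(p^{(q-1)})\ge L(p^\theta)$, and $E_q\le2\,n!\,\theta E_{q-1}$. It follows that $E_{r-1}\le C\theta^r$.

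Now take the vector $z$ given by Proposition 9 for $t=k_{r-1}$ and $k=k_r$. It is wrong at $k_r$ for $p^\theta$. By symmetry, $Q(p^\theta,z)=Q(p^{(r-1)},z)\le Q(p^{(r-1)},g^*)$, so its excess risk is at most $E_{r-1}$. □

**Corollary 11.** *If an admissible loss serves $k$, then for each cutoff $\ell>k$ there is a weakly top-$\ell$ order preserving distribution on which the excess surrogate risk can tend to zero while the excess top-$\ell$ risk stays equal to $(n-k)!/n!$.*

*Proof.* Let $p$ choose the first $k$ objects uniformly and list the rest in increasing order. If a permutation in its support places $t+1$ before $t$, exchanging the two stays in the support. So $p$ is weakly order preserving at every cutoff.

Its $k$-prefix is uniform, so Proposition 9 with $t=0$ shows that $0$ minimizes $Q(p,\cdot)$. Vectors arbitrarily close to $0$ sort to $(n,\dots,1)$, whose $\ell$-prefix has probability zero. A Bayes prefix has probability $(n-k)!/n!$. □

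### 4.3 Optimal surrogate loss functions

We start from a squared loss for the first cutoff. For each later cutoff $k_q$, we add a penalty that acts on an object only when at least $k_{q-1}$ others score above it.

For a vector $x$ with positive coordinates, let
$$\tau(x)=\Big(1+\sum_l\frac1{x_l}\Big)^{-1},\qquad F(x)=\tau(x)^{s+1}.$$
Set $F(x)=0$ if some coordinate is non-positive. For $s=\infty$, use $F=e^{-1/\tau}$ instead. Define
$$\psi^q_y(i)=\max\{k_q+1-y^{-1}(i),\,0\},\qquad A^q_i(g)=\sum_{S\not\ni i,\ |S|=k_{q-1}}F\big((g_l-g_i)_{l\in S}\big).$$
With $P$ the orthogonal projection onto $H$, the loss is
$$\phi(g,y)=\frac12\|P(g-\psi^1_y)\|^2+\lambda\sum_{q=2}^m\sum_i\psi^q_y(i)\,A^q_i(g). \tag{7}$$
For $|S|=1$, the penalty has the weighted pairwise form of [16] [2]. The larger sets, and the exact vanishing of $F$, are what keep the cutoffs from interfering.

**Proposition 12.** *For small $\lambda>0$, the loss (7) is admissible, is $\frac12$-strongly convex on $H$, and has a $\frac32$-Lipschitz gradient. It is $s$-regular for finite $s$, and infinitely differentiable for $s=\infty$. At a tie $g_i=g_j$,*
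$$D_{ij}Q(p,g)=-\sum_{q=1}^m w_q\,(b^q_i-b^q_j),\qquad\text{where } b^q_i=\sum_yp_y\psi^q_y(i). \tag{8}$$
*Here $w_1=1$. For $q\ge2$, the weight $w_q$ is positive if at least $k_{q-1}$ scores exceed $g_i$, and zero otherwise.*

*Proof.* On the positive orthant, $\partial_l\tau=(\tau/x_l)^2$. By induction, each derivative of $\tau^{s+1}$ of order $d$ is $\tau^{s+1-d}$ times a polynomial in the ratios $\tau/x_l$. Since $\tau\le\min(1,x_l)$ for every $l$, the derivatives of order at most $s+1$ are bounded, and those of order at most $s$ tend to zero at the boundary. So $F$ has bounded, Lipschitz derivatives up to order $s$ on the whole space.

For $s=\infty$, we have $F=e^{-1}\prod_l\chi(x_l)$, where $\chi(u)=e^{-1/u}$ for $u>0$ and $\chi(u)=0$ otherwise. This is infinitely differentiable with bounded derivatives.

In both cases, $\nabla F$ is Lipschitz and vanishes outside the open positive orthant. Choose $\lambda$ so that the second term of (7) has a $\frac12$-Lipschitz gradient for every $y$. This gives the convexity and smoothness claims. Non-negativity, symmetry and shift invariance are clear from (7).

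Now let $g_i=g_j$. For $l\notin\{i,j\}$, symmetry gives $D_{ij}A^q_l=0$. In $A^q_i$, only sets $S$ that score strictly above $g_i$ contribute to the gradient, and these do not contain $j$. So $\lambda D_{ij}A^q_i=-w_q$ and $\lambda D_{ij}A^q_j=w_q$, where
$$w_q=\lambda\sum_{S}\sum_{l\in S}\partial_lF\big((g_{l'}-g_i)_{l'\in S}\big) \tag{9}$$
and $S$ ranges over those sets. Every term is positive. The squared term of (7) contributes $-(b^1_i-b^1_j)$, which proves (8). □

We can now prove the main positive result, which matches Theorem 8 at all cutoffs at once.

**Theorem 13.** *The loss (7) serves every cutoff in $K$, both for finite $s$ and for $s=\infty$. For finite $s$ and each $r\le m$:*

*(a) $\rho_{k_r}(\gamma)\ge c\,\gamma^{2\kappa_r}$.*

*(b) Let $p$ be weakly top-$k_r$ order preserving with margin at least $\gamma$. Given $N\ge C\gamma^{-2\kappa_r}\log(2/\epsilon)$ independent labels, the empirical risk minimizer has the Bayes $k_r$-prefix with probability at least $1-\epsilon$.*

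*Proof.* Put $k=k_r$. Let $p$ be as in (b), with the objects labeled as in Definition 1. For $t\le k$, let $q(t)$ be the index $q$ with $k_{q-1}<t\le k_q$.

*Step 1: ties are broken correctly.* For $q\le r$, the vector $\psi^q_y$ depends only on the $k$-prefix of $y$. So for an edge $(i,j)$,
$$b^q_i-b^q_j=\sum_{u\text{ prefers }i\text{ to }j}\big(p(u)-p(\sigma_{ij}u)\big)\big(\psi^q_u(i)-\psi^q_u(j)\big).$$
All terms are non-negative. If $i\le k_q$, the term $u=(1,\dots,k)$ is at least $\gamma$.

Now let $t\le k$ and $j>t$. Summing along the path from $t$ to $j$ gives $b^q_t\ge b^q_j$ for all $q\le r$, and $b^{q(t)}_t-b^{q(t)}_j\ge\gamma$. Suppose that $g_t=g_j$ and that exactly the objects $1,\dots,t-1$ score higher. Then $w_q=0$ for $q>q(t)$, and (8) gives
$$-D_{tj}Q(p,g)\ge\gamma\,w_{q(t)}>0. \tag{10}$$
The statistics $b^q$ with $q>r$, about which nothing is assumed, have dropped out.

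*Step 2: the minimizer has the Bayes prefix.* Let $g^*$ minimize $Q(p,\cdot)$ on the cone
$$\{g\in H:\ g_1\ge\dots\ge g_k\ge g_j\text{ for all }j>k\}.$$
Suppose some $t\le k$ is tied with a later object. Take the least such $t$, and let $T$ be the set of later objects tied with it. A short step in the direction $\sum_{j\in T}(e_t-e_j)$ stays in the cone, and by (10) it lowers the risk. This is impossible. So $g^*$ is interior to the cone, and by convexity it is the global minimizer. Strong convexity also gives $\|g^*\|\le2\|\nabla Q(p,0)\|\le C$.

*Step 3: the score gaps.* For $t\le k$, put $d_t=g^*_t-\max_{j>t}g^*_j$, and let $j$ attain the maximum. Form $\bar g$ by averaging coordinates $t$ and $j$ of $g^*$. Then $\|\bar g-g^*\|=d_t/\sqrt2$, so $|D_{tj}Q(p,\bar g)|\le\frac32d_t$. Inequality (10) applies at $\bar g$, and hence
$$d_t\ge\tfrac23\,\gamma\,w_{q(t)}(\bar g). \tag{11}$$
If $q(t)=1$, this says $d_t\ge2\gamma/3$.

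If $q=q(t)\ge2$, keep only the set $S=\{1,\dots,k_{q-1}\}$ in (9). Its argument $x$ has all coordinates in $[d_{k_{q-1}},C]$. Let $x_l$ be the smallest of them. Then $\tau(x)\ge x_l/(C+n)$, so for finite $s$,
$$\partial_lF(x)=(s+1)\,\tau^s\,(\tau/x_l)^2\ge c\,d_{k_{q-1}}^{\,s}.$$
Thus $d_t\ge c\gamma\,d_{k_{q-1}}^{\,s}$, and induction on $q$ gives
$$d_t\ge c\gamma^{\kappa_{q(t)}}\ge c\gamma^{\kappa_r}.$$
For $s=\infty$, the function $\partial_lF$ has a positive minimum on each compact subset of the open orthant. The same induction then bounds all the $d_t$ below by a positive function of $\gamma$, uniformly in $p$.

*Step 4: conclusion.* A wrong $g$ has $g_t\le g_j$ for some $t\le k$ and $j>t$. So $\|g-g^*\|\ge d_t/\sqrt2$, and strong convexity gives
$$Q(p,g)-L(p)\ge d_t^2/8.$$
This proves (a), and shows that $k$ is served for every $s$.

For (b), the empirical minimizer $\hat g$ satisfies $\|\hat g-g^*\|\le2\|\nabla Q(\hat p,g^*)\|$. This gradient is an average of $N$ independent, bounded, mean-zero vectors. By Hoeffding's inequality in each coordinate, with probability at least $1-\epsilon$,
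$$\|\hat g-g^*\|\le C\sqrt{\log(2/\epsilon)/N}.$$
For the stated $N$, this is less than $\min_td_t/\sqrt2$. □

## 5 Consequences for existing methods

Table 1 evaluates the results at the cutoffs 1, 3 and 10 used in [13], for $n\ge11$. In the first two rows, the number of labels needed by empirical risk minimization is the reciprocal of the entry. For comparison, Theorem 13 with $K=\{10\}$ gives $\gamma^2$ at cutoff 10. The larger exponents thus come entirely from making one score vector serve the shallower cutoffs as well.

Table 1: Best possible order of the calibration function for $K=\{1,3,10\}$

| Class of losses | Cutoff 1 | Cutoff 3 | Cutoff 10 |
|---|---|---|---|
| 1-regular (Lipschitz gradient) | $\gamma^2$ | $\gamma^4$ | $\gamma^6$ |
| 2-regular (Lipschitz Hessian) | $\gamma^2$ | $\gamma^6$ | $\gamma^{14}$ |
| $s$-regular for every $s$ | $\gamma^2$ | positive, below every power | positive, below every power |
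| Real-analytic and 1-regular | $\gamma^2$ | $0$ | $0$ |

The losses of ListMLE, top-k ListMLE, position-aware ListMLE and ListNet are admissible and real-analytic, and so are their non-negative combinations. By Theorem 7, no choice of position weights or mapping function lets any of them serve two cutoffs.

Finally, we revisit the three-object example of [13, Proposition 11]. It asserts that a permutation-level order sensitive loss is not top-1 consistent if
$$\phi(g,(3,1,2))<\phi(g,(3,2,1))\quad\text{whenever } g_1>g_2. \tag{12}$$
For a symmetric, non-negative, differentiable loss, order sensitivity means two things for labels $y$ that place $i$ before $j$:

- If $g_i<g_j$, then $\phi(g,y)\ge\phi(g,\sigma_{ij}y)$, strictly for some such $y$.
- If $g_i=g_j$, then $D_{ij}\phi(g,y)<0$ for some such $y$.

**Proposition 14.** *For $n=3$ and $K=\{1,2\}$, the loss (7) is permutation-level order sensitive, satisfies (12), and is top-1 consistent.*

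*Proof.* Let $g_i<g_j$, and let $y$ place $i$ before $j$. Then
$$\phi(g,y)-\phi(g,\sigma_{ij}y)=\big(\psi^1_y(i)-\psi^1_y(j)\big)(g_j-g_i)+\lambda\big(\psi^2_y(i)-\psi^2_y(j)\big)\big(A^2_i(g)-A^2_j(g)\big).$$
The first term is non-negative. The second is positive, because $\psi^2_y$ decreases strictly with position and $A^2_i-A^2_j\ge F(g_j-g_i)>0$ by monotonicity of $F$. This proves the first condition and (12). The second condition follows from (8) when $y(1)=i$. Consistency follows from Theorem 13. □

The argument for [13, Proposition 11] chooses the distribution after fixing $g$, whereas the minimizer moves with the distribution. The sufficient conditions of [13] are unaffected, and Theorem 7 gives a valid form of the intended converse for analytic losses.

## 6 Conclusion

One convex loss can serve every cutoff of the top-k framework, but no admissible analytic loss can serve two. Among $s$-regular losses, the optimal exponent at the $r$-th cutoff is exactly $2(1+s+\dots+s^{r-1})$, both for calibration and for the sample complexity of empirical risk minimization. Uniform label noise already attains the worst case.

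Two questions remain open. (1) Over all admissible losses, we have only shown that the best calibration exponent lies between $r$ and $2r$. (2) Our constants depend on the list length, and our sample bounds concern repeated labels of one query. We have not determined the dependence on $n$, or studied the loss (7) with restricted classes of scoring functions or on real data.
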